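\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
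\newcommand{\cZ}{\mathcal{Z}}

\title{Identifiability and Applications of Least Squares with Complex Product Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gauss-Newton solver can recover a state only if the measurements determine it. In this paper, we decide when they do for problems in which each measurement is a complex linear form times the conjugate of another, as in power system state estimation and blind deconvolution. The forms are arbitrary. Provided that one measurement is a squared magnitude, we prove that almost every state is determined up to a global phase if and only if a two-step linear algebra test succeeds. The test runs in randomized polynomial time on rational data. It also decides almost-everywhere identifiability in complex blind deconvolution for any pair of subspaces. For full-spark subspaces of dimensions $N_1,N_2\ge2$ we classify the failures: $N_1+N_2$ measurements suffice unless the two factors can be swapped or the products span only $N_1+N_2-1$ dimensions. For power systems with paired active and reactive measurements and at least one magnitude or phasor measurement, the test is exact for every value of the admittances, which no purely topological criterion can be.
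\end{abstract}

\section{Introduction}

Non-linear least squares (NLLS) problems are usually solved by local methods. Li and Scaglione \cite{LS} proposed the Gossip-based Gauss-Newton (GGN) algorithm for solving them over a network and applied it to power system state estimation (PSSE). They singled out multiple stationary points as the main difficulty of that application, and studied convergence from a nearby initial point. A more basic question lies behind this difficulty. If the agents reach a state that fits all their data, is it the true state? A full-rank Jacobian excludes nearby alternatives but says nothing about distant ones.

Classical observability analysis, whether topological \cite{KCD} or numerical \cite{MW}, concerns the linearized model. Multiple exact solutions caused by current magnitude measurements are studied in \cite{AG}, and spurious local minima in \cite{ZLB}. Global recovery guarantees exist for particular measurement patterns \cite{ZML} and for the angle subproblem \cite{GMZ}. These guarantees are sufficient conditions.

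The same question arises in bilinear inverse problems, because a complex power and a Fourier coefficient of a convolution are both products of two linear forms. For {\it generic} subspaces, nearly minimal numbers of measurements are known to suffice \cite{LLB,KK}. For prescribed subspaces, identifiability can be restated in terms of rank-two matrices in a null space \cite{CM}, but this gives no efficient test. When there is no redundancy, the number of complex solutions is a matroid invariant that can be computed recursively \cite{Flip}. In phase retrieval, almost-everywhere injectivity was characterized over $\R$ in \cite{FMNW}, where the complex case was posed as a problem. The least possible number of complex intensity measurements was determined in \cite{Xu}.

The closest work is in rigidity theory. Connelly \cite{Con} showed that equilibrium stresses give linear equations for all frameworks with the same edge lengths. Gortler, Healy and Thurston \cite{GHT} proved that the resulting test is exact, using the linearity of the fibers of the Gauss map and a degree argument modulo two. Stresses were carried over to matrix completion in \cite{SC}. The exactness proof uses the fact that squared lengths are non-negative and bound the configuration. Products have neither property, and the stress test is not exact for them (Section \ref{examples}).

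In this paper, we show that exactly one more kind of deduction is needed. If two products share a factor, their quotient is a linear equation for the other factors. This is the {\it cross-relation} of blind channel identification \cite{XLTK}. Theorem \ref{main} states that, if one magnitude is measured, stresses followed by cross-relations detect every model in which almost all states are determined. To our knowledge, this is the first necessary and sufficient condition for arbitrary prescribed forms that can be checked in randomized polynomial time. Theorem \ref{class} lists the ambiguous bilinear models explicitly in the full-spark case. Theorem \ref{redundant} shows that a familiar redundancy condition guarantees uniqueness almost everywhere in every shunt-free power network. The proofs use the ideas of \cite{Con,GHT} named above and a theorem of Bernstein \cite{Ber} on algebraic independence of products.

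{\bf Synopsis:} Section \ref{problem} defines the model and Section \ref{test} describes the test. The main results are in Section \ref{analysis}. Section \ref{psse} applies them to PSSE, and Section \ref{examples} gives examples. The longer proofs are in the appendices.

{\bf Notation:} The superscripts $*$ and $H$ denote the conjugate and the conjugate transpose. Linear forms are row vectors, and $\ba\parallel\ba'$ means that two forms are proportional. The real differential of $\bff$ at $\bv$ is $d\bff_\bv$, and $\PP^k$ is complex projective space. ``Null'' and ``almost every'' refer to Lebesgue measure.

\section{Problem Statement}\label{problem}

\subsection{Product Measurements}
Let $\bv\in\C^N$ be the state. A {\it model} is a list of pairs of non-zero linear forms $(\ba_m,\bb_m)$, $m=1,\dots,M$, with measurements
\begin{align}
 f_m(\bv)=(\ba_m\bv)(\bb_m\bv)^*=\bv^H\bH_m\bv,\quad \bH_m=\bb_m^H\ba_m .
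\end{align}
Observing $f_m$ also reveals $f_m^*$, so we always include $(\bb_m,\ba_m)$ in the list along with $(\ba_m,\bb_m)$. The NLLS problem is to minimize $\|\bz-\bff(\bv)\|^2$ for given data $\bz$.

A {\it twin} of $\bv$ is a state $\bu$ with $\bff(\bu)=\bff(\bv)$ that is not of the form $e^{\mathrm{i}\theta}\bv$. The model is {\it identifiable} if almost every state has no twin. The states that have a twin form a semialgebraic set. If the model is not identifiable, this set therefore has non-empty interior.

\begin{assumption}\label{mag}
One of the measurements is a squared magnitude $|\bc\bv|^2$. Its value is denoted by $z_c$.
\end{assumption}

\subsection{Bilinear Formulation}
A {\it bilinear model} has unknowns $\bx\in\C^{N_1}$ and $\by\in\C^{N_2}$, non-zero linear forms $\alpha_m,\beta_m$, and measurements
\begin{align}\label{bil}
 z_m=\alpha_m(\bx)\beta_m(\by),\quad m=1,\dots,M.
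\end{align}
It is identifiable if almost every pair is determined up to the scaling $(t\bx,\by/t)$. In the Fourier domain, circular blind deconvolution with subspace constraints has this form.

Such a model reduces to the previous setting. Take $\bv=(\bx,\by^*)$ and add the measurement $|\alpha_1(\bx)|^2$. When $z_1\ne0$, every solution of \eqref{bil} can be rescaled to match the added measurement, and the remaining scalings are the global phases of $\bv$. Identifiability is thus unchanged, and Assumption \ref{mag} holds.

In the other direction, every model has a {\it bilinear extension} $F_m(\bx,\by)=\by^H\bH_m\bx$. It is a bilinear model in $(\bx,\by^*)$, and $\mathbf F(\bv,\bv)=\bff(\bv)$.

\subsection{Generic States}
The forms are fixed and arbitrary. Let $\mathbb K$ be the countable field generated by the real and imaginary parts of their coefficients. A state is {\it generic} if its $2N$ real coordinates are algebraically independent over $\mathbb K$. Almost every state is generic. We use the following standard facts.
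\begin{enumerate}
\item[(G1)] A null semialgebraic set defined over $\mathbb K$ contains no generic state.
\item[(G2)] If $\bv$ is generic, no non-zero polynomial over $\mathbb K(\mathrm i)$ vanishes at $(\bv,\bv^*)$. Hence a constructible property of the bilinear extension, defined over this field, holds at $(\bv,\bv)$ if and only if it holds almost everywhere.
\item[(G3)] If a subspace $\cL$ contains a generic state, then almost every point of $\cL$ is generic. By (G1), an identifiable model remains identifiable when restricted to $\cL$. All its forms remain non-zero.
\item[(G4)] Under a surjective submersion from an open set of states, almost every point has a generic preimage. This follows from Fubini's theorem.
\end{enumerate}

\section{Stress and Cross-Relation (SCR) Test}\label{test}

The test takes a trial state $\bv$ and builds a subspace that contains $\bv$ and all its twins.

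\subsection{Stress Step}
Let $\cH$ be the complex span of the $\bH_m$. It is closed under conjugate transposition. Define
\begin{align}
 \cS(\bv)&=\{\bO\in\cH:\ \bO\bv=\mathbf 0,\ \bv^H\bO=\mathbf 0\},\\
 \cL_0(\bv)&=\bigcap_{\bO\in\cS(\bv)}\ker\bO .
\end{align}
The elements of $\cS(\bv)$ are called {\it stresses}. A matrix $\sum_m\lambda_m\bH_m$ is a stress exactly when $\boldsymbol\lambda$ is a left null vector of the Jacobian at $\bv$. The stresses thus come from the residual space of a Gauss-Newton step.

\subsection{Cross-Relation Step}
A subspace $\cL$ {\it admits a cross-relation} $(m,n)$ if, after restriction to $\cL$, we have $\ba_m\parallel\ba_n$ but $\bb_m\nparallel\bb_n$. In that case $\cL$ is replaced by its hyperplane
\begin{align}\label{cut}
 \{\bu\in\cL:\ (\bb_n\bv)(\bb_m\bu)=(\bb_m\bv)(\bb_n\bu)\}.
\end{align}
Further forms may become proportional on the smaller space, so the step is repeated. It can occur at most $N-1$ times.

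\begin{algorithm}[t]
\caption{Stress and Cross-Relation (SCR) Test}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf given} a model and a generic trial state $\bv$.
\STATE {\bf stress step:} set $\cL=\cL_0(\bv)$.
\WHILE{$\cL$ admits a cross-relation $(m,n)$}
\STATE replace $\cL$ by \eqref{cut}.
\ENDWHILE
\STATE {\bf accept} if $\dim\cL=1$, and {\bf reject} otherwise.
\end{algorithmic}
\end{algorithm}

\section{Identifiability Analysis}\label{analysis}

\subsection{Exactness of the Test}
We first check that the test discards no solution.

\begin{lem}\label{sound}
Let $\bv$ be generic. If $\mathbf F(\bx,\by)=\bff(\bv)$, then $\bx$ and $\by$ belong to every subspace computed by Algorithm \ref{alg}.
\end{lem}
\begin{proof}See Appendix \ref{app_sound}.\end{proof}

Let $\cZ$ be the real span of $\bff(\C^N)$. Each $\bH\in\cH$ defines a real-linear function $\bz\mapsto\bH[\bz]$ on $\cZ$ by $\bH[\bff(\bv)]=\bv^H\bH\bv$. The Hermitian elements of $\cH$ form the real dual of $\cZ$, so $\dim_\R\cZ=\dim_\C\cH$.

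In an identifiable model, $d\bff_\bv$ has rank $2N-1$ at generic states, by the constant rank theorem. Hence $\dim\cZ\ge2N-1$. Call a model {\it square} if $\dim\cZ\le2N-1$. The next lemma says that the test uses up all the redundancy.

\begin{lem}\label{square}
Let $\bv$ be generic. The restriction of the model to every subspace computed by Algorithm \ref{alg} is square.
\end{lem}
\begin{proof}See Appendix \ref{app_square}.\end{proof}

The central step is to show that a square model can be identifiable only because of a cross-relation.

\begin{lem}\label{key}
Let a square, identifiable model satisfy Assumption \ref{mag}. Then:
\begin{enumerate}
\item[(a)] if $N\ge2$, the space $\C^N$ admits a cross-relation;
\item[(b)] $\bff(\C^N)$ contains almost every $\bz\in\cZ$ with $z_c>0$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix \ref{app_key}.\end{proof}

\begin{thm}\label{main}
(Exact Identifiability Test) Let Assumption \ref{mag} hold, and let $\bv$ be any generic state. The following are equivalent:
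\begin{enumerate}
\item[(i)] the model is identifiable;
\item[(ii)] its bilinear extension is identifiable;
\item[(iii)] Algorithm \ref{alg} accepts at $\bv$.
\end{enumerate}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) hold without Assumption \ref{mag}.

Suppose the coefficients lie in $\mathbb Q(\mathrm i)$, and draw the real coordinates of the trial state independently and uniformly from $\{1,\dots,\Delta\}$. Then the algorithm runs in time polynomial in the input size and $\log\Delta$. It gives the generic answer with probability $1-O(N^3M^2/\Delta)$.
\end{thm}
\begin{proof}See Appendix \ref{app_main}.\end{proof}

The implication (i)$\Rightarrow$(ii) says that extra complex solutions always produce true twins on an open set of states. This fails for general polynomial measurements, such as $t\mapsto t^3+t$ on $\R$. The reduction of Section \ref{problem} gives the following consequence.

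\begin{corollary}
For every complex bilinear model \eqref{bil}, identifiability is decided by Algorithm \ref{alg}. For coefficients in $\mathbb Q(\mathrm i)$, it is decidable in randomized polynomial time.
\end{corollary}

\subsection{Classification of Full-Spark Models}
A bilinear model has {\it full spark} if any $N_1$ of the $\alpha_m$ are linearly independent, and so are any $N_2$ of the $\beta_m$. For these models the answer is explicit and needs no randomness.

\begin{thm}\label{class}
(Classification of Ambiguities) Let a complex bilinear model have full spark, with $N_1,N_2\ge2$ and $M\ge N_1+N_2$. It fails to be identifiable if and only if at least one of the following holds:
\begin{enumerate}
\item[(a)] $N_1=N_2$, and there is an invertible matrix $\mathbf T$ with $\beta_m\circ\mathbf T\parallel\alpha_m$ for all $m$;
\item[(b)] the bilinear forms $\alpha_m(\bx)\beta_m(\by)$ span a space of dimension $N_1+N_2-1$.
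\end{enumerate}
Up to scaling, the data of almost every pair have $\binom{N_1+N_2-2}{N_1-1}$ solutions if (b) holds, and two solutions if only (a) holds.
\end{thm}
\begin{proof}See Appendix \ref{app_class}.\end{proof}

In case (a) the two factors can be swapped. For $M=N_1+N_2$, case (b) says that the measurements obey a linear conservation law, like the balance of active power in a lossless network.

For $M>N_1+N_2$, case (b) is described by a theorem of Mirandola and Z\'emor \cite{MZ}. It states that two MDS codes of length $M$ and dimensions $N_1,N_2\ge2$, whose componentwise products span $N_1+N_2-1\le M-2$ dimensions, are generalized Reed-Solomon codes on common evaluation points of the projective line.\footnote{The statement passes from finite fields to their algebraic closures, and then to $\C$ by the Lefschetz principle.} The model is then multiplication of two polynomials, and the ambiguity is the exchange of their roots.

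\section{Application: Power System State Estimation}\label{psse}

\subsection{Power Measurement Models}
Let $\bv=[V_1,\dots,V_N]^T$ contain the bus voltage phasors. In any linear network, including those with shunts, transformers or several phases, every current is a linear form $\bl\bv$. The usual data are represented as follows.
\begin{itemize}
\item A paired active and reactive flow or injection at bus $n$ is the product $V_n(\bl\bv)^*$.
\item A voltage or current magnitude gives $|V_n|^2$ or $|\bl\bv|^2$.
\item Exact zero injections restrict the state to a subspace, which replaces $\C^N$. Measurements that vanish identically there are dropped.
\item For phasor measurements, append a coordinate $V_0$, measure $|V_0|^2$, and write each phasor as $(\bl\bv)V_0^*$. By homogeneity we may set $V_0=1$.
\end{itemize}
An active or reactive power measured alone is not covered.

\begin{corollary}\label{grid}
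Suppose that power measurements are paired and that at least one magnitude or phasor is measured. For every topology and every value of the admittances, almost every state is determined by the data if and only if Algorithm \ref{alg} accepts. If no phasor is measured, states are compared up to a global phase.
\end{corollary}

\subsection{A Redundancy Condition}
Write the power meters as $V_{n(j)}(\bl_j\bv)^*$. At each bus, discard meters that are linear combinations of others at that bus, so that its remaining rows $\bl_j$ are independent. The network is {\it shunt-free} if $\bl_j\mathbf 1=0$ for all $j$. The rows $\bl_j$ then describe the linearization at the flat profile $\bv=\mathbf 1$. As usual, a meter is {\it non-critical} if its row is in the span of the other rows.

\begin{thm}\label{redundant}
Consider a shunt-free network with state space $\C^N$, arbitrary admittances, paired power meters and at least one voltmeter. Suppose that the rows $\bl_j$ have rank $N-1$. Suppose also that every bus with a power meter has a voltmeter or a non-critical power meter. Then the model is identifiable.
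\end{thm}
\begin{proof}See Appendix \ref{app_red}.\end{proof}

For example, let the admittance matrix be symmetric, with zero row sums and rank $N-1$. Its rows sum to zero, so all $N$ injections and one voltmeter determine almost every state. This includes lossless networks.

\subsection{Consequence for the GGN Algorithm}
\begin{corollary}
Let the model be identifiable, let $\bv$ be generic, and let $\mathbb X\subset\C^N$ be compact. There is $\gamma>0$ such that, for all data $\bz=\bff(\bv)+\boldsymbol\varepsilon$ and all $\widehat\bv\in\mathbb X$,
\begin{align}
 \gamma\min_\theta\|\widehat\bv-e^{\mathrm i\theta}\bv\|\le\|\bz-\bff(\widehat\bv)\|+\|\boldsymbol\varepsilon\| .
\end{align}
\end{corollary}
\begin{proof}
It suffices to bound the left side by $\|\bff(\widehat\bv)-\bff(\bv)\|$. Near the circle $\{e^{\mathrm i\theta}\bv\}$ this is possible because $\ker d\bff_\bv=\mathrm i\R\bv$. Elsewhere it follows from compactness and the absence of twins.
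\end{proof}

Agents that agree on a candidate can compute its squared residual by gossiping one scalar. If the SCR test accepts, a small residual certifies a small error, whatever the initialization. If it rejects under Assumption \ref{mag}, no estimator can distinguish an open set of states from their twins. We do not estimate $\gamma$, and we do not claim that a solver will find a small residual.

\section{Examples}\label{examples}

\subsection{Cross-Relations Are Needed}
Take one shunt-free line and measure $|V_1|^2$ and one complex flow. There are no non-zero stresses. If the flow is measured at bus 1, the two measurements share the factor $V_1$, and the test accepts. If it is measured at bus 2, the forms $V_1$, $V_2$ and $V_2-V_1$ are pairwise non-proportional, and the test rejects. The twins are the familiar high- and low-voltage solutions.

\subsection{Topology Does Not Decide}
Take a path $1$--$2$--$3$ with series impedances $Z_1,Z_3$, zero injection at bus 2, and through current $I$. Measure $S=V_2I^*$ and
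\begin{align*}
 |V_1|^2&=|V_2|^2+|Z_1|^2|I|^2+2\,\mathrm{Re}(Z_1^*S),\\
 |V_3|^2&=|V_2|^2+|Z_3|^2|I|^2-2\,\mathrm{Re}(Z_3^*S).
\end{align*}
If $|Z_1|\ne|Z_3|$, these equations give $|V_2|$ and $|I|$, so the model is identifiable. The state space admits no cross-relation, so the stress step is needed. If $|Z_1|=|Z_3|=\zeta$, then $(\zeta I^*,V_2^*/\zeta)$ is a twin of $(V_2,I)$ whenever $|V_2|\ne\zeta|I|$. A criterion for generic admittances thus gives the wrong answer for two identical lines.

\subsection{Assumption \ref{mag} Is Needed}
The products $V_1V_2^*$ and $(V_1+V_2)(V_1-V_2)^*$ reveal $V_1V_2^*$ and $|V_1|^2-|V_2|^2$, which determine every state up to phase. There is no non-zero stress and no cross-relation, so the test rejects.

\section{Conclusions}
For complex product measurements that include a magnitude, stresses and cross-relations decide almost-everywhere identifiability. This gives an exact test for blind deconvolution with prescribed subspaces, and for PSSE with prescribed admittances and paired meters. Unpaired meters, uniqueness within given operating limits, and a deterministic polynomial-time test for general forms are left open.

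\appendices

\section{Proof of Lemma \ref{sound}}\label{app_sound}
The first step follows \cite{Con}. Let $\cV$ be the Zariski closure of the image of $\mathbf F$. By generic smoothness and (G2), $\bff(\bv)$ is a smooth point of $\cV$, and the differential of $\mathbf F$ at $(\bv,\bv)$ maps onto the tangent space. The coefficient vector of a stress $\bO$ therefore annihilates this tangent space. The differential at $(\bx,\by)$ maps into the same space, so $\bO\bx=\mathbf 0$.

Since the list is closed under conjugation, $(\by,\bx)$ is also a solution. Hence both $\bx$ and $\by$ lie in $\cL_0(\bv)$.

Now suppose that $\bx,\by\in\cL$ and that $\ba_m\parallel\ba_n$ on $\cL$. All entries of $\bff(\bv)$ are non-zero. Dividing the $m$-th equation by the $n$-th gives $\bb_m\by/\bb_n\by=\bb_m\bv/\bb_n\bv$. So $\by$ lies in \eqref{cut}, and by symmetry so does $\bx$.

\section{Proof of Lemma \ref{square}}\label{app_square}
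For $\cL_0$ the statement is a form of the linearity of Gauss fibers used in \cite{GHT}. We prove it directly.

The space $\cS(\bv)$ is spanned by its Hermitian elements, which form the annihilator of the image of $d\bff_\bv$ in $\cZ$. Near a generic state, $\cS$ and $\cL_0$ have constant dimension and vary smoothly. Extend any Hermitian stress $\bO$ and any $\bu\in\cL_0(\bv)$ to smooth sections, and let a dot denote the derivative in a direction $\bw\in\C^N$. Differentiating $\bO\bu=\mathbf 0$ and $\bO\bv=\mathbf 0$ gives
\begin{align}
 \bu^H\dot\bO\bu=0,\qquad \dot\bO\bv=-\bO\bw .
\end{align}
Every stress annihilates $\bff(\bu)$, so $\bff(\bu)=d\bff_\bv(\bh)$ for some $\bh$. Since $\dot\bO\in\cH$,
\begin{align*}
 0=\dot\bO[\bff(\bu)]=2\,\mathrm{Re}(\bh^H\dot\bO\bv)=-2\,\mathrm{Re}(\bh^H\bO\bw).
\end{align*}
This holds for all $\bw$ and $\bO$, so $\bh\in\cL_0(\bv)$. Thus $\bff(\cL_0)$ lies in $d\bff_\bv(\cL_0)$. This real subspace has dimension at most $2\dim\cL_0-1$, because $d\bff_\bv(\mathrm i\bv)=\mathbf 0$.

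For a cross-relation on $\cL$, put $t=\bb_m\bv/\bb_n\bv$ and $\mathbf d=\bb_m-t\bb_n$. On $\cL$, the forms $\mathbf d^H\ba_n$ and $\ba_n^H\mathbf d$ belong to the span of the measurements. They are independent, since $\mathbf d\ne\mathbf 0$ on $\cL$, $\mathbf d\bv=0$ and $\ba_n\bv\ne0$. Both vanish on the hyperplane \eqref{cut}. So the dimension of the span drops by at least two while $\dim\cL$ drops by one.

\section{Proof of Lemma \ref{key}}\label{app_key}
We use the following result \cite[Theorem 3.1]{Ber}. Let $\alpha_m,\beta_m$ be non-zero complex linear forms. For an index set $A$, let $r_\alpha(A)$ and $r_\beta(A)$ be the ranks of the two families. The products $\alpha_m(\bx)\beta_m(\by)$, $m\in B$, are algebraically independent if and only if
\begin{align}\label{bern}
 |A|\le r_\alpha(A)+r_\beta(A)-1\quad\text{for all }\emptyset\ne A\subseteq B .
\end{align}

We prove (a) and (b) together by induction on $N$. The case $N=1$ is immediate. Let $N\ge2$, and assume both statements in smaller dimensions.

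At a generic state, $d\bff_\bv$ maps onto $\cZ$, which has dimension $2N-1$. Its complexification is the differential of $\mathbf F$ at $(\bv,\bv)$. Consequently, {\it linearly independent elements of $\cH$ give algebraically independent functions $\by^H\bH\bx$ of $(\bx,\by^*)$.}

\subsection{Statement (a) Implies Statement (b)}
Let $\ba_m=\kappa\ba_n$ and $\bb_m\nparallel\bb_n$. For $t\in\C$, the hyperplane $\cL_t=\ker(\bb_m-t\bb_n)$ is mapped into
\begin{align*}
 \cZ_t=\{\bz\in\cZ:\ z_m=\kappa t^*z_n\}.
\end{align*}
For all but at most one $t$ we have $\bb_m-t\bb_n\nparallel\ba_n$. Then $\cZ_t$ has real codimension two, as in Appendix \ref{app_square}.

For almost every $t$, the restriction to $\cL_t$ is identifiable by (G4) and (G3). It is then square and its image spans $\cZ_t$. By induction, $\bff(\cL_t)$ contains almost every point of $\cZ_t$ with $z_c>0$. The map $\bz\mapsto(z_m/\kappa z_n)^*$ is a submersion on $\{z_n\ne0\}$ outside at most one level set, which is null. Fubini's theorem gives (b).

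It remains to prove (a). Suppose that $\C^N$ admits no cross-relation.

\subsection{Tight Pairs and Slices}
Let $P,Q$ be non-zero spaces of linear forms defined over $\mathbb K(\mathrm i)$, of dimensions $p,q$. Write $\bv_P$ for the vector of values at $\bv$ of a basis of $P$, and put
\begin{align*}
 \cH(P,Q)=\cH\cap\mathrm{span}\{\bb^H\ba:\ \ba\in P,\ \bb\in Q\}.
\end{align*}
Its elements give functions of the rank-one matrix $\bx_P\by_Q^H$. Algebraic independence therefore implies
\begin{align}\label{upper}
 \dim\cH(P,Q)\le p+q-1 .
\end{align}
Call $(P,Q)$ {\it tight} if equality holds.

Suppose that a family of matrices $\bH$ gives $p+q-1$ algebraically independent linear functions of $\bx_P\by_Q^H$. At a generic point, the only direction in $(\bx_P,\by_Q^*)$ annihilated by all their differentials is the scaling direction. That is,
\begin{align}\label{kernel}
 &\bv^H\bH\bx+\by^H\bH\bv=0\ \text{ for all }\bH\text{ in the family}\nonumber\\
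 &\quad\Longrightarrow\ \bx_P=s\bv_P,\ \ \by_Q=-s^*\bv_Q\ \text{ for some }s\in\C .
\end{align}

Fix a tight pair with $p+q\ge3$ and a generic $\bv$. Define the {\it slice}
\begin{align*}
 \cL(\bv)=\{\bu:\ \bu_P\in\C\bv_P,\ \bu_Q\in\C\bv_Q\},
\end{align*}
a proper subspace of $\C^N$. Let $\cZ(\bv)$ be the real subspace of those $\bz\in\cZ$ for which there is $\mu\in\C$ with $\bH[\bz]=\mu\,\bv^H\bH\bv$ for all $\bH\in\cH(P,Q)$. Clearly $\bff(\cL(\bv))\subseteq\cZ(\bv)$.

{\it Claim 1. We have $\dim_\R\cZ(\bv)=2\dim\cL(\bv)-1$, and $\bff(\cL(\bv))$ contains almost every point of $\cZ(\bv)$ with $z_c>0$.}

Every point of $\cZ(\bv)$ equals $d\bff_\bv(\bh)$ for some $\bh$. Applying \eqref{kernel} with $\bx=\bh-\mu\bv$ and $\by=\bh$ shows that $\bh\in\cL(\bv)$. Hence $\dim\cZ(\bv)\le2\dim\cL(\bv)-1$. The restriction to $\cL(\bv)$ is thus square, and it is identifiable by (G3). Its image must span $\cZ(\bv)$, and the induction hypothesis (b) proves the claim.

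{\it Claim 2. If $\bv,\bw$ are generic and $\cZ(\bv)=\cZ(\bw)$, then $\cL(\bv)=\cL(\bw)$.}

The slices have equal dimension. Suppose that they differ. The points of $\cL(\bv)$ that have a twin in $\C^N$ or lie in $\cL(\bw)$ form a null set invariant under global phase. Its image is null in $\cZ(\bv)$, since $\cL(\bv)$ modulo phase has the same dimension as $\cZ(\bv)$. By Claim 1 for both slices, there are $\bu\in\cL(\bv)$ outside this set and $\bu'\in\cL(\bw)$ with $\bff(\bu)=\bff(\bu')$. Then $\bu'$ is a twin of $\bu$, a contradiction.

\subsection{A Minimal Tight Pair}
Let $r_a,r_b$ be the rank functions of the $\ba_m$ and the $\bb_m$. Consider index sets $B$ for which the $\bH_m$, $m\in B$, are linearly independent and
\begin{align*}
 |B|=r_a(B)+r_b(B)-1\ge2 .
\end{align*}
A basis of $\cH$ qualifies, by \eqref{upper}. Choose $B$ of least size, and let $P,Q$ be the spans of its two families of forms. Then $(P,Q)$ is tight and $B$ indexes a basis of $\cH(P,Q)$.

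If $|B|=2$, one family has rank one and the other has rank two. This pair of measurements, or its conjugate pair, is a cross-relation. Hence $|B|\ge3$. By \eqref{upper} and minimality,
\begin{align}\label{slack}
 |A|\le r_a(A)+r_b(A)-2\quad\text{if }A\subsetneq B,\ |A|\ge2 .
\end{align}
The same holds for any other basis of $\cH(P,Q)$ made of measurements. In particular, the forms in each family are pairwise non-proportional.

Put $R=P\cap Q$ and $\rho=\dim R$. In both cases below we contradict Claim 2 for $(P,Q)$.

\subsection{The Case $\rho\le1$}
The products indexed by $B$ define a rational map
\begin{align*}
 \varphi:\PP^{p-1}\times\PP^{q-1}\dashrightarrow\PP^{p+q-2}
\end{align*}
in the variables $([\bx_P],[\by_Q^*])$. Fix $m\in B$. Restriction to $\ba_m\bx=0$ lowers each rank $r_a(A)$ by at most one, and it annihilates no other form of that family. By \eqref{slack} and \eqref{bern}, the other $p+q-2$ products remain algebraically independent there. So the divisor $D_1=\{\ba_m\bx=0\}$ maps dominantly to the hyperplane $\{z_m=0\}$. The same holds for $D_2=\{\bb_m\by=0\}$.

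A general point of this hyperplane therefore has preimages in both $D_1\setminus D_2$ and $D_2\setminus D_1$, at which the restricted maps are local isomorphisms. At these preimages $z_m$ vanishes to first order, so $\varphi$ itself is a local isomorphism. Thus $\varphi$ has two distinct local inverses on an open set.

If $R=0$, the map $\bv\mapsto(\bv_P,\bv_Q)$ is onto. If $\rho=1$, its image is defined by one equation, which can be met by rescaling $\bv_Q$ wherever the common form is non-zero. In both cases $\bv\mapsto([\bv_P],[\bv_Q^*])$ is a submersion from an open set onto a set of full measure. By (G4), there are generic $\bv,\bw$ that give distinct points with the same image under $\varphi$. Then $\cZ(\bv)=\cZ(\bw)$ and $\cL(\bv)\ne\cL(\bw)$.

\subsection{The Case $\rho\ge2$}
\subsubsection{The magnitude belongs to the pair}
The spaces $\cH(P,Q)$ and $\cH(Q,P)$ both have dimension $p+q-1$. By \eqref{upper}, their sum has dimension at most $2n-1$, where $n=p+q-\rho$. Their intersection $\cH(R,R)$ thus has dimension at least $2\rho-1$, so $(R,R)$ is tight.

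On the slice of $(R,R)$ through a generic $\bv$, write $\bu_R=\tau(\bu)\bv_R$. Choose a Hermitian $\bH\in\cH(R,R)$ with $\bv^H\bH\bv=1$. Then $\bH[\bff(\bu)]=|\tau(\bu)|^2$ on the slice. By Claim 1, the non-zero linear function $\bH[\cdot]$ is non-negative on the half-space $z_c>0$ of the corresponding space $\cZ(\bv)$. It is therefore a positive multiple of $z_c$ on that space.

It follows that $\bc\bu=0$ whenever $\bu_R=\mathbf 0$, that is, $\bc\in R$. So $\bc^H\bc\in\cH(P,Q)$, and we may choose the basis $B$ to contain the index $c$ of the magnitude.

\subsubsection{An isolated solution on the boundary}
The measurements $\bg=(f_m)_{m\in B}$ depend only on the forms in $P+Q$. Regard $\bg$ as a map on the $n$-dimensional quotient $U$ of $\C^N$ by their common kernel. The real span $\cZ'$ of its image has dimension at most $2n-1$.

Apply \eqref{kernel} with $\bx=\by=\bh$. Comparing the two conclusions on $R$ gives $s=-s^*$. So at a generic point the kernel of $d\bg$ is the phase direction. Hence $\dim\cZ'=2n-1$, and $\bg$ is a local diffeomorphism at almost every point of the manifold $\mathcal M$ of non-zero vectors of $U$ modulo phase.

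Next restrict to $U_0=\ker\bc\subset U$. Let $B'$ be $B$ with $c$ and one more index removed. For $\emptyset\ne A\subseteq B'$, inequality \eqref{slack} for $A\cup\{c\}$ reads
\begin{align*}
 |A|\le\big(r_a(A\cup\{c\})-1\big)+\big(r_b(A\cup\{c\})-1\big)-1 .
\end{align*}
This is \eqref{bern} for the restricted forms. So $B'$ gives $(p-1)+(q-1)-1$ algebraically independent products on $U_0$. The restricted spaces $P/\C\bc$ and $Q/\C\bc$ still intersect non-trivially, because $\rho\ge2$. The same use of \eqref{kernel} shows that $\bg$ is an immersion on $U_0$ modulo phase at a generic $\bu_0\in U_0$.

Every solution of $\bg(\bu)=\bg(\bu_0)$ lies in $U_0$, since $c\in B$. Thus $\bu_0$ is an isolated solution in $\mathcal M$.

\subsubsection{Parity}
Take a small closed ball $D\subset\mathcal M$ around $\bu_0$, and an open ball $W\subset\cZ'$ around $\bg(\bu_0)$ that avoids $\bg(\partial D)$. By invariance of the degree modulo two, all regular values in $W$ have the same parity of preimages in $D$. The ball $W$ contains points with $z_c<0$, which have no preimage. So this parity is even.

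The image of a small neighborhood of $\bu_0$ has interior points in $W$. By Sard's theorem, some regular value in $W$ has a preimage in $D$, and hence at least two. So $\bg$ has two distinct local inverses on an open set. By (G4), there are generic $\bv,\bw\in\C^N$ with $\bg(\bv)=\bg(\bw)$ that represent distinct points of $\mathcal M$.

For the pair $(P,Q)$ we then have $\cZ(\bv)=\cZ(\bw)$. If $\bw$ were in $\cL(\bv)$, its two proportionality factors would agree because $\bv_R\ne\mathbf 0$. They would have modulus one because $c\in B$, so the two points of $\mathcal M$ would coincide. Hence $\cL(\bv)\ne\cL(\bw)$. This contradicts Claim 2 and completes the induction.

\section{Proof of Theorem \ref{main}}\label{app_main}
If the test accepts, Lemma \ref{sound} shows that every solution of $\mathbf F(\bx,\by)=\bff(\bv)$ has $\bx,\by\in\C\bv$. Hence $\bx\by^H=\bv\bv^H$, and (ii) follows by (G2).

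If (ii) holds, (G2) shows that $\bff(\bu)=\bff(\bv)$ implies $\bu\bu^H=\bv\bv^H$ for every generic $\bv$. This is (i).

Suppose that (i) holds. The final subspace $\cL$ contains $\bv$, so the restricted model is identifiable by (G3). It is square by Lemma \ref{square}, satisfies Assumption \ref{mag}, and admits no cross-relation. Lemma \ref{key} gives $\dim\cL=1$.

For the last statement, consider the run on an indeterminate state. Cramer's rule gives a spanning set of stresses whose entries are polynomials of degree $O(N)$ in the real coordinates of $\bv$. Each subspace is the kernel of these matrices stacked with the rows from \eqref{cut}. Proportionality of two forms on that kernel is decided by appending them and computing a rank.

The run makes $O(NM^2)$ rank computations. Each rank, including that of the Jacobian, is witnessed by a non-zero minor of degree $O(N^2)$. A state at which none of these minors vanishes gives the same run. The Schwartz-Zippel lemma \cite{Sch} gives the probability bound. All the matrices have entries of polynomial bit length, so their ranks are computable in polynomial time.

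\section{Proof of Theorem \ref{class}}\label{app_class}
Put $k=N_1-1$, $l=N_2-1$ and $\Pi=\PP^k\times\PP^l$. At most $k$ of the $\alpha_m$ vanish at a non-zero $\bx$, and at most $l$ of the $\beta_m$ vanish at a non-zero $\by$. So the products define a morphism $\varphi:\Pi\to\PP^{M-1}$. It is a linear projection of the Segre variety from a disjoint center, and hence is finite. If $\cV$ is its image and $d$ its degree, then
\begin{align}\label{deg}
 d\cdot\deg\cV=\binom{k+l}{k}.
\end{align}
The model is identifiable exactly when $d=1$. Condition (b) says that $\cV$ is a linear space, which gives $d=\binom{k+l}{k}\ge2$. Under (a), the pair $(\mathbf T^{-1}\by,\mathbf T\bx)$ has the same data as $(\bx,\by)$, so $d\ge2$.

Assume now that $d\ge2$. We show that either (b) holds, or (a) holds and $d=2$.

\subsection{Faces and Vertices}
For disjoint index sets $S,T$ with $|S|\le k$ and $|T|\le l$, let the {\it face} $\Pi(S,T)$ be defined by $\alpha_m=0$ for $m\in S$ and $\beta_m=0$ for $m\in T$. It is isomorphic to $\PP^{k-|S|}\times\PP^{l-|T|}$. A face of dimension zero is a {\it vertex}.

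At a vertex, exactly the $k+l$ products indexed by $G=S\cup T$ vanish. So every point with the same image is a vertex $\Pi(S',T')$ with $S'\cup T'=G$. We call $|S\setminus S'|=|T\setminus T'|$ the {\it distance} between two vertices with the same $G$.

Factor $\varphi$ through the finite map $\pi:\Pi\to\widetilde\cV$ onto the normalization of $\cV$. Call two vertices {\it equivalent} if they have the same image under $\pi$. For a face $Y$, let $d_Y$ be the degree of $\pi|_Y$ onto its image.

{\it Claim. Every vertex of $Y$ is equivalent to exactly $d_Y$ vertices of $Y$, itself included.}

Fix a vertex of $Y$ and an index $e\notin G$. By full spark, the ratios $z_m/z_e$, $m\in G$, are local coordinates at this vertex and at each equivalent one. The map $\pi$ is open, being finite onto a normal variety, and these ratios are functions on $\widetilde\cV$. So $\pi$ is a local isomorphism at each of these vertices. Over a neighborhood of their common image, $\Pi$ consists of one sheet through each of them.

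Let $Y=\Pi(S_0,T_0)$. In each sheet, the equations $z_m=0$, $m\in S_0\cup T_0$, define an open piece of a face of the same dimension as $Y$. This face is $Y$ exactly when the vertex of the sheet lies in $Y$. Counting the preimages in $Y$ of a general point of this piece proves the claim.

If $d_Y=2$, the involution of the quadratic function field extension is an automorphism of $Y$, since $Y$ is normal and finite over its image. Near a vertex it exchanges the two sheets and preserves the local coordinates above.

\subsection{A Closest Equivalent Pair}
Let $j\ge1$ be the least distance between distinct equivalent vertices. A pair attaining it lies in the face $Y=\Pi(S\cap S',T\cap T')\cong\PP^j\times\PP^j$.

Suppose first that $Y=\Pi$. Then $k=l=j$, and the only other vertex that can be equivalent to $\Pi(S,T)$ is $\Pi(T,S)$. So $d=2$, and the involution carries $\{\alpha_m=0\}$ to $\{\beta_m=0\}$ for every $m$. Such an automorphism of $\PP^j\times\PP^j$ exchanges the factors by linear isomorphisms. This gives (a).

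Otherwise $Y$ lies in a face $Y'$ of one more dimension, and $d_{Y'}\ge2$. By symmetry, take $Y'\cong\PP^{j+1}\times\PP^j$. Beyond the indices that define $Y'$, its vertices with a given $G$ correspond to the $j$-element subsets of a $(2j+1)$-element set, namely the further zeros of the $\beta_m$. Distinct equivalent vertices have disjoint subsets, by the choice of $j$.

If $j\ge2$, at most two such subsets are pairwise disjoint, so $d_{Y'}=2$. The involution of $Y'$ then carries a divisor $\{\beta_m=0\}\cong\PP^{j+1}\times\PP^{j-1}$ onto $\{\alpha_m=0\}\cong\PP^j\times\PP^j$. These varieties are not isomorphic. Hence $j=1$.

\subsection{Propagation}
Call a face $Y\cong\PP^1\times\PP^1$ {\it folded} if $d_Y=2$. We have just found one. Let $Y'$ be a three-dimensional face containing a folded face. Its three vertices with a given $G$ split into classes of the same size $d_{Y'}\ge2$. So $d_{Y'}=3$, and every face $\PP^1\times\PP^1$ in $Y'$ is folded.

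Thus a folded face $\Pi(S,T)$ remains folded when one index of $S$ or $T$ is replaced by an unused index. Unused indices exist, and these moves connect all faces of this type. So all of them are folded, and any two vertices at distance one are equivalent. It follows that all $\binom{k+l}{k}$ vertices with a given $G$ are equivalent. By the claim and \eqref{deg}, $\deg\cV=1$, which is (b).

\section{Proof of Theorem \ref{redundant}}\label{app_red}
At $\bv=\mathbf 1$, the differentials of the measurements are $(\bl_j\bh)^*$ and $2\,\mathrm{Re}\,h_n$. Their common kernel is $\mathrm i\R\mathbf 1$, so the Jacobian has its largest possible rank. Hence $\cS(\bv)$ has a continuous basis near $\mathbf 1$.

Choose a relation $\sum_j\lambda_j\bl_j=\mathbf 0$ with $\lambda_j\ne0$ for every non-critical meter. Let $\bO$ be the matrix whose $n$-th row is
\begin{align*}
 \boldsymbol\omega_n=\sum_{j:\,n(j)=n}\lambda_j\bl_j .
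\end{align*}
It belongs to $\cH$ and satisfies $\bO\mathbf 1=\mathbf 0$ and $\mathbf 1^T\bO=\mathbf 0$, so it is a stress at $\mathbf 1$. At a bus with a non-critical meter we have $\boldsymbol\omega_n\ne\mathbf 0$, since the rows at that bus are independent. Fix $\bd\in\C^N$ at which these $\boldsymbol\omega_n$ and all the $\bl_j$ are non-zero.

For parameters $(\bv,\bd')$, consider the linear conditions on $\bu$ consisting of $\bu\in\cL_0(\bv)$ and
\begin{align}
 (\bl_i\bd')(\bl_j\bu)&=(\bl_j\bd')(\bl_i\bu),\label{same}\\
 V_{n(j)}\,\bl_j\bu&=(\bl_j\bv)\,u_{n(j)}.\label{volt}
\end{align}
Here \eqref{same} is imposed for meters $i,j$ at the same bus, and \eqref{volt} for meters at buses with a voltmeter.

At $(\mathbf 1,\bd)$, equation \eqref{same} gives $\bl_j\bu=\kappa_{n(j)}\bl_j\bd$ for some scalars $\kappa_n$. At a bus with a voltmeter, \eqref{volt} forces $\kappa_n=0$. At a bus with a non-critical meter, $0=\boldsymbol\omega_n\bu=\kappa_n\boldsymbol\omega_n\bd$ does the same. So all $\bl_j\bu$ vanish, and $\bu\in\C\mathbf 1$. By semicontinuity of rank, the solution space has dimension at most one for all $(\bv,\bd')$ near $(\mathbf 1,\bd)$.

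The states $\bv=\mathbf 1+\epsilon\bd'$, with $\epsilon>0$ small and $\bd'$ near $\bd$, fill an open set. Choose a generic one. The final subspace of Algorithm \ref{alg} contains $\bv$ and admits no cross-relation. Since $\bl_j\bv=\epsilon\,\bl_j\bd'$, it satisfies \eqref{same} and \eqref{volt}. It therefore has dimension one, and Theorem \ref{main} applies.

\end{document}
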